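# Hidden Test Sets for SGLD via Data-Dependent Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Negrea, Haghifam, Dziugaite, Khisti, and Roy (2019) analyze stochastic gradient Langevin dynamics (SGLD) with a prior that forecasts its updates from part of the data. The forecast error, called gradient incoherence, enters their bound through a KL divergence. We show that this cost can be eliminated. Let $\lambda$ be the top eigenvalue of the Gram matrix of incoherences, and suppose that each of the $n$ examples has incoherence at most $1/\mathrm{polylog}(n)$. Then, for any surrogate loss and any number of steps, SGLD is close in total variation to an algorithm that never reads a random fraction of about $1/(1+\lambda)$ of its training set. These examples can be identified after an ordinary run on all the data, and they serve as an i.i.d. test set for the entire trajectory. For full-batch training, we prove that $1/(1+\lambda)$ is the exact threshold for every problem with uniformly small per-example incoherence. Hidden test sets persist under complete overfitting. When $\lambda=2\alpha\log n$ with $\alpha<1$, there is one of size $n^{(1-\sqrt\alpha)^2-o(1)}$, and this exponent is optimal.

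## 1 Introduction

A test set certifies a trained model, but its examples must be withheld from training. Information-theoretic bounds [20, 25] aim to certify a model trained on all the data, by measuring how much the model reveals about them. Pensia, Jog, and Loh [18] applied this approach step by step to SGLD [24].

Negrea et al. [16] made the stepwise analysis depend on the data distribution. They remove some examples, forecast the missing gradients from the remaining ones, and compare the resulting data-dependent prior with the true algorithm. The forecast errors of individual examples have a Gram matrix $G$, and the resulting bound is of order $\sqrt{\operatorname{tr}G/n}$. Later work sharpened the prior [9], improved the dependence on the minibatch size [2, 13], and obtained bounds uniform in time [7, 10].

All of these results bound the difference between training error and risk. When that difference is large, they cannot determine the risk accurately. Data-dependent priors also invite comparison with ordinary sample splitting: Lotfi et al. [14] argue that the baseline should be a test-set bound for the prior itself. That baseline, however, certifies a different model from the one SGLD produced.

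We ask whether both can be had at once. Can a prior ignore many examples and still reproduce the law of SGLD on the full dataset? We show that it can, once we average over which examples are ignored. The ignored set is then a latent variable of the original algorithm. It can be sampled after training and used as a test set. Its size is governed by the top eigenvalue of $G$, which can be smaller than the trace by a factor of order $n$.

The closest precedent is randomized selective inference and data fission [11, 19, 22]. There, a Gaussian observation with known covariance is split into independent parts by adding and subtracting noise. Releasing a part with signal-to-noise ratio $\lambda$ leaves a fraction $1/(1+\lambda)$ of the Fisher information. We obtain this fraction as a set of actual examples, for arbitrary data and arbitrarily many adaptive steps. Other work estimates the risk of iterative methods in Gaussian linear models [3], or uses privacy to justify conformal prediction without splitting [5]. Neither produces an independent subsample.

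Our construction extracts an input-independent mixture component, as in Nummelin splitting [17] and the analysis of shuffled privacy mechanisms [1, 6]. The difficulty here is that all examples share one noise vector, and their gradients depend on that noise. We also use sequential sampling with a reduced covariance, as Smith and Thakurta [21] do for adaptive Gaussian composition.

### 1.1 Contributions

- We construct a simulator for SGLD that ignores a fraction close to $1/(1+\lambda)$ of the data, and an extractor that recovers the ignored set from one ordinary run (Theorem 3.1). No convexity, smoothness, or mixing is assumed.
- We obtain test-set bounds of width $O(\sqrt{(1+\lambda)/n})$ for the model trained on all the data (Corollary 3.2).
- We show that hidden test sets of polynomial size exist even when the generalization error tends to one, and we find the optimal exponent (Theorem 3.3 and Proposition 4.1).
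- For Langevin dynamics, we prove a matching converse for each individual problem. It applies even to procedures that know the data distribution (Theorem 3.5).

### 1.2 Preliminaries

Let $S=(Z_1,\dots,Z_n)\sim\mathcal D^n$, and write $S_H=(Z_i)_{i\in H}$. A loss $\ell$ has risk $R_{\mathcal D}$ and empirical risk $\hat R_S$. Training uses a surrogate loss $\tilde\ell$. The variable $U$, independent of $S$, contains the initialization and the minibatch indices.

We write $\|\cdot\|$ for Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\mathcal N(y;M,\Gamma)$ for a Gaussian density. All maps are assumed measurable.

**Definition 1.1 (Fresh Subset).** Let $Y$ be the trajectory of an algorithm. A random set $H\subseteq[n]$ is **$\delta$-fresh** if replacing $S_H$ by independent draws from $\mathcal D$ changes the law of $(S,U,Y,H)$ by at most $\delta$ in total variation.

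Thus $H$ is $0$-fresh exactly when $S_H$ is i.i.d. from $\mathcal D$ given $U$, the trajectory, $H$, and all the other examples.

## 2 Methods

Fix $k\le n$ and call the indices in $[k]$ *candidates*. We consider processes in $\mathbb R^d$ of the form

$$
Y_t=m_t+\sum_{i=1}^k v_{t,i}+\varepsilon_t,\qquad t=1,\dots,T, \tag{1}
$$

where the $\varepsilon_t$ are i.i.d. standard Gaussian and independent of $(S,U)$. The vector $m_t$ is a function of $Y_{<t}$, $U$, and the non-candidate examples. The vector $v_{t,i}$ is a function of these same variables and $Z_i$.

Stacking over time gives vectors $Y,m,v_i,\varepsilon\in\mathbb R^{dT}$. Define $G_{ij}=\langle v_i,v_j\rangle$, so that $\|G\|=\|\sum_i v_iv_i^\top\|$.

**Definition 2.1 (Sparing).** The process **spares a fraction $p$ with error $\delta$** if there are two procedures, neither using knowledge of $\mathcal D$, whose laws of $(S,U,Y,H)$ are within $\delta$ in total variation:

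1. A *simulator* puts each candidate in $H$ independently with probability $p$, then generates $Y$ without reading $S_H$.
2. An *extractor* receives $(S,U,Y)$ from the true process and generates $H$.

The simulator's law is invariant under resampling $S_H$. The extracted set is therefore $2\delta$-fresh.

### 2.1 Data-Dependent Priors with Weights and Reduced Noise

Dropping examples at random and reweighting the others adds variance to the updates. Our priors compensate by injecting less noise. For $a\in\mathbb R^k$ and $c\in[0,\infty)^k$, let

$$
f_{a,c}(y)=\mathcal N\Big(y;\ m(y)+\sum_i a_iv_i(y),\ I-\sum_i c_iv_i(y)v_i(y)^\top\Big),
$$

with $f_{a,c}(y)=0$ if the covariance is not positive definite. Given $(S,U)$, the true process has density $f_{\mathbf 1,0}$. These functions are generally not Gaussian densities, because their parameters depend on $y$.

**Lemma 2.2 (Sequential Sampling).** For all $a,c$, we have $\int f_{a,c}\le1$. There is a procedure that either aborts or returns a trajectory, and whose returned trajectory has sub-probability density $f_{a,c}$. It does not read $Z_i$ when $(a_i,c_i)=(0,0)$.

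The proofs for this section are in Appendix B.

### 2.2 Decomposing the Posterior One Example at a Time

**Definition 2.3 (Splitting).** An **$(s,\gamma)$-splitting** is a measure $\mu$ on $\mathbb R\times[0,s]$ of mass $1+\gamma$ such that, as measures on $\mathbb R$,

$$
\mathcal N(1,s)\le\int\mathcal N(a,s-c)\,\mu(da,dc).
$$

The associated simulator draws the pairs $(a_i,c_i)$ independently from $\mu/(1+\gamma)$. It sets $H=\{i:(a_i,c_i)=(0,0)\}$ and runs the procedure of Lemma 2.2. If that procedure aborts, it returns $Y=0$.

The extractor starts from $a=\mathbf 1$ and $c=0$ and visits $i=1,\dots,k$. Let $\Gamma_{i-1}=I-\sum_{j<i}c_jv_jv_j^\top$, evaluated at the observed trajectory. At stage $i$ it proceeds as follows.

1. If $\Gamma_{i-1}-sv_iv_i^\top$ is not positive definite, it *fails* and returns $H=\varnothing$.
2. Otherwise, it redraws $(a_i,c_i)$ from the law proportional to $f_{a,c}(Y)\,\mu(da_i,dc_i)$, with the other coordinates fixed.

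If no stage fails, it returns $H=\{i:(a_i,c_i)=(0,0)\}$. This takes $k$ rank-one updates and $k$ draws of a pair of numbers. It needs only $G$ and the inner products $\langle\varepsilon,v_i\rangle$, so there is no retraining.

**Theorem 2.4 (Data-Dependent Simulation).** Let $\mathbb P$ be the law of the true process followed by the extractor, and let $\mathbb P^*$ be the law of the simulator. For every event $E$ determined by $(S,U,Y,H)$,

$$
\mathbb P(E\text{ and no failure})\le(1+\gamma)^k\,\mathbb P^*(E). \tag{2}
$$

Hence the process spares a fraction $\mu\{(0,0)\}/(1+\gamma)$ with error $\mathbb P(\text{failure})+k\gamma$. Both statements also hold conditionally on $(S,U)$.

## 3 Hidden Test Sets for Specific Algorithms

### 3.1 Stochastic Gradient Langevin Dynamics

With learning rates $\eta_t$, inverse temperatures $\beta_t$, and minibatches $K_t$ of size $b$, the iterates are

$$
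W_t=W_{t-1}-\frac{\eta_t}{b}\sum_{i\in K_t}\nabla\tilde\ell(Z_i,W_{t-1})+\sqrt{2\eta_t/\beta_t}\,\varepsilon_t .
$$

The minibatch sequence may have any law independent of the data and the noise.

#### 3.1.1 The incoherence matrix

Let $k<n$. Following [16], we forecast the candidates' gradients by the average gradient $\bar g_t$ of the non-candidates at $W_{t-1}$. Set

$$
Y_t=\sqrt{\frac{\beta_t}{2\eta_t}}\,(W_t-W_{t-1}),\qquad
v_{t,i}=-\sqrt{\frac{\beta_t\eta_t}{2}}\;\frac{\mathbf 1\{i\in K_t\}}{b}\,\big(\nabla\tilde\ell(Z_i,W_{t-1})-\bar g_t\big).
$$

Then (1) holds, and $(U,Y)$ determines all the iterates. We call $G$ the **incoherence matrix**.

The prior of [16] is exactly $f_{0,0}$, and the expected KL divergence of SGLD from it is $\frac12\mathbb E[\mathbf 1^\top G\mathbf 1]$. With one candidate, this gives a generalization bound of order $\sqrt{\mathbb EG_{11}}$.

#### 3.1.2 Hidden test sets for SGLD

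**Theorem 3.1 (Hidden Test Sets for SGLD).** There is a universal constant $c_*>0$ with the following property. Let $\lambda\ge0$ and $\rho,\delta\in(0,1/2]$, and define

$$
\kappa=\frac{c_*\rho^7}{\log^5(n/(\rho\delta))},\qquad
\mathcal A=\Big\{\|G\|\le\lambda,\ \max_iG_{ii}\le\kappa\Big\}.
$$

Then SGLD, and any other process of the form (1), spares a fraction

$$
p\ge\frac{1-2\rho}{1+\lambda}
$$

with error $\delta+\mathbb P(\mathcal A^c)$.

The proofs for Section 3.1 are in Appendix C. The constant has a simple origin. If we drop each example with probability $p$ and weight the others by $1/(1-p)$, we add covariance $\frac p{1-p}\sum_iv_iv_i^\top$. The injected noise can absorb this precisely when $p\le1/(1+\|G\|)$. The proof also corrects all higher moments, by letting a few examples use much more of the noise, and it handles the dependence of the $v_i$ on the trajectory.

**Corollary 3.2 (Test-Set Bound Without Holding Out Data).** Let $\ell$ take values in $[0,1]$, and use the extractor of Theorem 3.1. With no assumption on $G$, the probability that $H\ne\varnothing$ and

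$$
\big|R_{\mathcal D}(W_T)-\hat R_{S_H}(W_T)\big|>\sqrt{\frac{\log(2/\delta)}{2|H|}}
$$

is at most $2\delta$.

A wrong choice of $\lambda$ can make the extractor fail, but it cannot invalidate the certificate. Inequality (2) transfers every other test-set guarantee in the same way. Examples include binomial confidence intervals, selection among checkpoints, and split conformal prediction. The model may also be trained further on $S_{H^c}$ by any method.

The next result allows individual examples to have large incoherence.

**Theorem 3.3 (Hidden Test Sets Under Overfitting).** Consider SGLD, or any process of the form (1).

(a) If $\lambda>0$ and $0<p\le e^{-\lambda/2}$, the process spares a fraction at least $p/2$ with error

$$
\mathbb P(\|G\|\ge\lambda)+kp\exp\Big(-\frac{(\log(1/p)-\lambda/2)^2}{2\lambda}\Big).
$$

(b) Suppose that $k=n^{1-o(1)}$, and that $\|G\|\le(2\alpha+o(1))\log n$ with probability $1-o(1)$, where $0<\alpha<1$. For every $0<\tau<(1-\sqrt\alpha)^2$, one can extract an $o(1)$-fresh set that has size at least $n^\tau$ with probability $1-o(1)$.

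(c) Suppose that $\|G\|\le\lambda_n$ and $\max_iG_{ii}\le\kappa_n$ with probability $1-o(1)$, where $\kappa_n=o(\log n)$. For every $\tau>0$ and all large $n$, the process spares a fraction at least $n^{-\tau}/(1+\lambda_n)$ with error $o(1)$.

**Remark 3.4 (Comparison and scope).** Take $k=n/2$ and $\rho=1/4$, and suppose that $\mathcal A$ is likely. Corollary 3.2 then has width $O(\sqrt{(1+\lambda)\log(2/\delta)/n})$. Cauchy–Schwarz within each minibatch gives

$$
\|G\|\le\min\{\operatorname{tr}G,\ b\max_iG_{ii}\}.
$$

When the examples have comparable incoherence, these two quantities correspond to the rates of [16] and [2], respectively. The norm can be far below both, as Section 4 shows.

Our theorems concern the risk and the extracted subset. They do not say that the full training error is close to the risk. They also condition on the minibatches and require a bound on the largest $G_{ii}$, whereas [16] uses an average. We have not optimized $c_*$, and Theorem 3.3(a) is the version suited to numerical use.

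### 3.2 Langevin Dynamics

Now let $b=n$, and consider a sequence of problems in which everything may depend on $n$. Assume that, for all $z,z'$ and all parameter sequences,

$$
\frac1{2n^2}\sum_{t=1}^T\beta_t\eta_t\big\|\nabla\tilde\ell(z,w_{t-1})-\nabla\tilde\ell(z',w_{t-1})\big\|^2\le\kappa_n=o(\log^{-5}n). \tag{3}
$$

The worst-case form of the bound of [16] is $O(\sqrt{\kappa_n})$. Up to logarithms, (3) is therefore the whole regime in which that bound is informative.

Holding the trajectory fixed, define

$$
\Sigma=\frac1{2n}\operatorname{Cov}_{Z\sim\mathcal D}\Big[\big(\sqrt{\beta_t\eta_t}\,\nabla\tilde\ell(Z,W_{t-1})\big)_{t\le T}\Big].
$$

**Theorem 3.5 (Exact Threshold for Langevin Dynamics).** Assume (3), and fix $\lambda>0$ and $p\in(0,1)$.

(a) If $\mathbb P(\|\Sigma\|>\lambda)\to0$ and $p<1/(1+\lambda)$, one can extract an $o(1)$-fresh set with $\mathbb P(|H|\ge pn)\to1$, without knowing $\mathcal D$.

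(b) If $\limsup_n\mathbb P(\|\Sigma\|\ge\lambda)>0$ and $p>1/(1+\lambda)$, there is no $o(1)$-fresh set with $\mathbb P(|H|\ge pn)\to1$, however it is selected.

The proof is in Appendix D. In particular, suppose that $\|\Sigma\|\to\lambda$ in probability. Then the fraction of the data needed to reproduce the trajectory is asymptotically $\lambda/(1+\lambda)$, whatever the loss and the data distribution.

## 4 An Example with Complete Overfitting

Let $\mathcal D$ be uniform on the standard basis of $\mathbb R^{n^3}$, and let $\tilde\ell(z,w)=-\langle z,w\rangle$. Take one full-batch step from zero, with $\beta\eta/(2n^2)=\lambda$. Then

$$
Y=\sqrt\lambda\sum_iZ_i+\varepsilon .
$$

With probability $1-O(1/n)$, the examples are distinct. In that case $G=\lambda(I+\mathbf 1\mathbf 1^\top/(n-k))$, so $\|G\|=\lambda n/(n-k)$ and $\operatorname{tr}G\ge\lambda k$.

Evaluate the model with the loss $\mathbf 1\{\langle Y,z\rangle<\sqrt\lambda/2\}$. For a standard Gaussian $N$, the mean generalization error is $\mathbb P(|N|<\sqrt\lambda/2)+O(1/n)$. When $\lambda=\log^{-6}n$, this is of order $\log^{-3}n$, and no bound on the generalization error can be smaller. Corollary 3.2 nevertheless determines the risk to within $O(n^{-1/2})$.

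**Proposition 4.1 (Optimality of the Exponent).** Let $\lambda=2\alpha\log n$ with $0<\alpha<1$, and let $k=\lfloor n/\log n\rfloor$. The training error tends to zero and the risk tends to one in probability. There are $o(1)$-fresh sets of size at least $n^\tau$ with probability $1-o(1)$ if $\tau<(1-\sqrt\alpha)^2$, and there are none if $\tau>(1-\sqrt\alpha)^2$.

*Proof.* The first claim follows from the calculation above. Existence follows from Theorem 3.3(b).

With probability $1-o(1)$, every training example satisfies

$$
\langle Y,Z_i\rangle\ge\sqrt\lambda-\sqrt{2\log n}=-(1-\sqrt\alpha)\sqrt{2\log n}.
$$

Up to total variation $o(1)$, the scores of $\lceil n^\tau\rceil\le n$ new examples are i.i.d. standard Gaussian. Their minimum is $-(1+o_{\mathbb P}(1))\sqrt{2\tau\log n}$. If $\sqrt\tau>1-\sqrt\alpha$, resampling therefore violates the displayed inequality with probability $1-o(1)$. ∎

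## Appendix A. Matrix Inequalities

We use the scalar Hoeffding, Bernstein, and Efron–Stein inequalities [4], and two results from [23].

- For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $X$, we have $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\log\mathbb Ee^X)$. This is a consequence of Lieb's concavity theorem [12].
- Let $0\preceq X_i\preceq RI$ be independent matrices of dimension at most $n$, with $\|\sum_i\mathbb EX_i\|\le M$. For $x\ge M$,

$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le n\,(eM/x)^{x/R}. \tag{4}
$$

The following variant removes the dimension by the device of Minsker [15].

**Lemma A.1.** Let $(X_i)$ be an adapted sequence of at most $n$ positive semidefinite matrices with $\operatorname{tr}X_i\le R$. Let $M_i$ be the conditional mean of $X_i$ given the past. For $\theta,\delta\in(0,1]$, with probability at least $1-\delta$,

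$$
\sum_iX_i\preceq(1+\theta)\sum_iM_i+\frac R\theta\log\frac{8n}\delta\;I .
$$

*Proof.* Scale so that $R=1$, and put $\Xi=\theta\sum_iX_i-(e^\theta-1)\sum_iM_i$. Conditionally on the past, $\log\mathbb Ee^{\theta X_i}\preceq(e^\theta-1)M_i$. Iterating the first result above gives $\mathbb E\operatorname{tr}e^\Xi\le\operatorname{tr}I$. Hence

$$
\mathbb E\operatorname{tr}(e^\Xi-I-\Xi)\le-\mathbb E\operatorname{tr}\Xi\le(e^\theta-1-\theta)n\le n.
$$

The function $e^x-1-x$ is nonnegative, and it is at least $e^x/2$ for $x\ge2$. By Markov's inequality, $\Xi\preceq\log(8n/\delta)I$ with probability at least $1-\delta$. Finally, $(e^\theta-1)/\theta\le1+\theta$. ∎

## Appendix B. Proofs for Section 2

**Proof of Lemma 2.2.** Let $M^{(t)}$ and $\Gamma^{(t)}$ be the parts of the mean and covariance in $f_{a,c}$ that correspond to the first $t$ time blocks. Both are determined by $y_{<t}$.

At time $t$, abort if $\Gamma^{(t)}$ is not positive definite. Otherwise, draw $y_t$ from the density

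$$
\frac{\mathcal N(y_{\le t};M^{(t)},\Gamma^{(t)})}{\mathcal N(y_{<t};M^{(t-1)},\Gamma^{(t-1)})}.
$$

For fixed $y_{<t}$, this is an ordinary Gaussian conditional density. The product over $t$ telescopes to $f_{a,c}(y)$. No term involves $Z_i$ when $a_i=c_i=0$. ∎

**Proof of Theorem 2.4.** First fix vectors $M,v$ and a matrix $\Gamma\succ svv^\top$. For every $y$,

$$
\mathcal N(y;M+v,\Gamma)=\int\mathcal N(y;M+xv,\Gamma-svv^\top)\,\mathcal N(1,s)(dx).
$$

By Definition 2.3,

$$
\mathcal N(y;M+v,\Gamma)\le\int\mathcal N(y;M+av,\Gamma-cvv^\top)\,\mu(da,dc). \tag{5}
$$

This inequality holds pointwise, so it remains true when $M$, $v$, and $\Gamma$ depend on $y$.

Condition on $(S,U)$. Let $f_i$ denote $f_{a,c}$ with $(a_j,c_j)=(1,0)$ for all $j>i$, so that $f_0$ is the true density. By (5), the extractor's normalizing constant at stage $i$ is at least $f_{i-1}(y)$. Its draw therefore has density at most $f_i(y)/f_{i-1}(y)$ with respect to $\mu$.

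Multiplying these bounds shows that, on the event of no failure through stage $i$,

$$
\operatorname{Law}\big(Y,(a_j,c_j)_{j\le i}\big)\le f_i(y)\,dy\,d\mu^{\otimes i}. \tag{6}
$$

For $i=k$, Lemma 2.2 bounds the right side by $(1+\gamma)^k$ times the simulator's law. This proves (2). It follows that

$$
\mathbb P(E)-\mathbb P^*(E)\le\mathbb P(\text{failure})+1-(1+\gamma)^{-k}\le\mathbb P(\text{failure})+k\gamma. \qquad ∎
$$

## Appendix C. Proofs for SGLD

### C.1 Proof of Theorem 3.1

We may assume $\lambda\le n$, since $\max_iG_{ii}\le1$ implies $\|G\|\le n$. Set

$$
p_0=\frac{1-\rho}{1+\lambda},\qquad r=\frac{p_0}{1-p_0},\qquad\theta=\frac\rho{20},
$$

$$
L=A\log\frac n{\rho\delta},\qquad s=\frac{10^9L^3}{\rho^4},\qquad B=\sqrt{8sL}.
$$

Then $r\lambda\le1-\rho$ and $1/(4n)\le r\le1/\rho$. Choose the universal constant $A$ large, and then $c_*$ small, so that

$$
4se^{-L}\le\theta r,\qquad ne^{-L}\le\frac{\rho\delta}{32},\qquad\kappa\le\frac{\theta^3}{16sL^2}. \tag{7}
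$$

**Step 1: Matching two moments.** Write $x=a-1$. Let $\mu_0$ put mass $p_0$ at $(x,c)=(-1,0)$ and mass $1-p_0$ at $(x,c)=(r,\,r/(1-p_0))$. Under $\mu_0$,

$$
\mathbb Ex=0,\qquad\mathbb Ex^2=\mathbb Ec=r.
$$

The quantity $u=\max(|x|,\sqrt c)$ satisfies $u\le1/\rho$ and $\mathbb Eu^2=p_0+r$. Hence $\mathbb Eu^3\le2r/\rho$.

Define

$$
h(z)=\int\frac{\mathcal N(z;x,s-c)}{\mathcal N(z;0,s)}\,d\mu_0,\qquad\chi=\frac{\theta r}s .
$$

We claim that $h(z)\le1+\chi$ for $|z|\le B$. The integrand equals $\psi(1)$, where

$$
\psi(t)=\Big(1-\frac{t^2c}s\Big)^{-1/2}\exp\Big(\frac{2tzx-t^2x^2-t^2z^2c/s}{2(s-t^2c)}\Big).
$$

Its Taylor expansion begins

$$
1+t\,\frac{zx}s+t^2\,\frac{(x^2-c)(z^2-s)}{2s^2},
$$

and the last two terms have mean zero under $\mu_0$.

Consider complex $t$ with $|t|\le s/(Bu)$. There $|t^2c|\le s/4$, and the numerator in the exponent has modulus at most $13s/4$. Thus $\psi$ is analytic on this disk and $|\psi|\le11$. The radius is at least two, so Cauchy's estimate bounds the terms of order three and higher at $t=1$ by $22(Bu/s)^3$. Therefore

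$$
h(z)-1\le\frac{44rB^3}{\rho s^3}\le\chi,
$$

as claimed.

**Step 2: Completing the splitting.** Let

$$
\mu=(1-\chi)\mu_0+\big(1-(1-\chi)h(x)\big)_+\,\mathcal N(x;0,s)\,dx\otimes\delta_{c=s}.
$$

In the coordinate $z$, the mixture in Definition 2.3 has density $\max\{1,(1-\chi)h(z)\}\,\mathcal N(z;0,s)$. So $\mu$ is an $(s,\gamma)$-splitting, and its second component has mass $\chi+\gamma$.

By Step 1, the excess mass comes only from $|z|>B$. Both atoms of $\mu_0$ have $|x|\le B/2$, so

$$
\gamma\le\int_{|z|>B}h(z)\,\mathcal N(z;0,s)\,dz\le2e^{-L}.
$$

In particular, $n\gamma\le\delta/2$ and $(1+\gamma)^n\le2$. Since $\chi,\gamma\le\rho/2$, the spared fraction satisfies

$$
\frac{(1-\chi)p_0}{1+\gamma}\ge\frac{1-2\rho}{1+\lambda}.
$$

It remains to bound the probability of failure on $\mathcal A$.

**Step 3: The noise used at one stage.** Let $M_{i-1}$ be the mean parameter of $f_{i-1}$, and put

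$$
\sigma_i=v_i^\top\Gamma_{i-1}^{-1}v_i,\qquad X_i=v_i^\top\Gamma_{i-1}^{-1}(Y-M_{i-1}).
$$

After whitening by $\Gamma_{i-1}$, the expressions $f_i$ and $f_{i-1}$ differ in one direction only. In that direction, $\mathcal N(0,1)$ is replaced by $\mathcal N(x\sqrt{\sigma_i},1-c\sigma_i)$. Hence

$$
\frac{f_i}{f_{i-1}}\le(1-c\sigma_i)^{-1/2}\exp\big(xX_i-x^2\sigma_i/2\big), \tag{8}
$$

with equality when $c=0$.

Call stage $i$ *regular* if $\mathcal A$ holds, all earlier stages are regular, $\Gamma_{i-1}\succeq\theta I$, and $|X_i|\le\theta/B$. Regularity is determined by $(S,U,Y)$ and the earlier draws. At a regular stage, $s\sigma_i\le s\kappa/\theta\le\theta^2$, so the extractor does not fail.

At such a stage, (8) is at most $e^{2\theta}$ for $|x|\le B$. Since $|X_i|\le B/s$, we also have

$$
\int_{|x|>B}e^{|xX_i|}\mathcal N(x;0,s)\,dx\le2e^\theta\int e^{(B/s)(x-B)}\mathcal N(x;0,s)\,dx=2e^{\theta-4L}.
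$$

The draw has density at most $f_i/f_{i-1}$ with respect to $\mu$. By (7), its conditional mean therefore satisfies

$$
\mathbb E[c_i\mid S,U,Y,\text{earlier draws}]\le e^{2\theta}\big(r+s(\chi+\gamma+2e^{-4L})\big)\le e^{4\theta}r .
$$

**Step 4: All stages are regular.** Apply Lemma A.1 to the matrices $\mathbf 1\{i\text{ regular}\}\,c_iv_iv_i^\top$, whose traces are at most $s\kappa$. With probability at least $1-\delta/4$, their sum has norm at most

$$
e^{5\theta}r\lambda+\frac{s\kappa}\theta\log\frac{32n}\delta\le e^{5\theta}(1-20\theta)+\theta\le1-\theta .
$$

On this event and $\mathcal A$, a first irregular stage $i$ must have $\Gamma_{i-1}\succeq\theta I$. It must therefore have $\sigma_i\le\kappa/\theta$ and $|X_i|>\theta/B$.

Fix $(S,U)$ and the values of the earlier pairs. Lemma 2.2 and the equality case of (8) give

$$
\int f_{i-1}(y)\,e^{xX_i-x^2\sigma_i/2}\,dy\le1\qquad\text{for every }x\in\mathbb R.
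$$

By Markov's inequality and (7),

$$
\int f_{i-1}(y)\,\mathbf 1\{\sigma_i\le\kappa/\theta,\ |X_i|>\theta/B\}\,dy\le2e^{-\theta^3/(2\kappa B^2)}\le2e^{-L}.
$$

By (6), the probability that this happens at some stage is at most $2n(1+\gamma)^ne^{-L}\le\delta/4$.

Thus $\mathbb P(\mathcal A\text{ and failure})\le\delta/2$. Theorem 2.4 completes the proof. ∎

### C.2 Proof of Corollary 3.2

Under $\mathbb P^*$, the sample $S_H$ is i.i.d. given $(H,W_T)$. By Hoeffding's inequality, the stated event has $\mathbb P^*$-probability at most $\delta$. A nonempty extracted set implies that there was no failure, so (2) applies, with $(1+\gamma)^k\le2$. ∎

### C.3 Proof of Theorem 3.3

(a) Let $s=1/\lambda$ and

$$
\mu=p\,\delta_{(0,0)}+\big(\mathcal N(a;1,s)-p\,\mathcal N(a;0,s)\big)_+\,da\otimes\delta_{c=s}.
$$

This is an $(s,\gamma)$-splitting with $\gamma=\int(p\,\mathcal N(a;0,s)-\mathcal N(a;1,s))_+\,da$. For a standard Gaussian $N$,

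$$
\gamma\le p\,\mathbb P\big(e^{\sqrt\lambda N-\lambda/2}<p\big)\le p\exp\Big(-\frac{(\log(1/p)-\lambda/2)^2}{2\lambda}\Big).
$$

If $\|G\|<\lambda$, then $\Gamma_{i-1}-sv_iv_i^\top\succeq I-s\sum_jv_jv_j^\top\succ0$ at every stage. Apply Theorem 2.4, noting that $p/(1+\gamma)\ge p/2$.

(b) Choose $\alpha'>\alpha$ and $\tau'>\tau$ with $\sqrt{\alpha'}+\sqrt{\tau'}<1$. Apply (a) with $\lambda=2\alpha'\log n$ and $p=n^{\tau'-1}$. The error is at most

$$
o(1)+n^{\tau'-(1-\tau'-\alpha')^2/(4\alpha')}.
$$

This tends to zero, because $1-\tau'-\alpha'>2\sqrt{\alpha'\tau'}$. Under the simulator, $|H|$ is binomial with mean $n^{\tau'-o(1)}$.

(c) Assume $\kappa_n\ge1$ without loss of generality. Keep each candidate independently with probability $n^{-\tau/3}/(1+\lambda_n)$, and absorb the terms of the others into $m_t$. This leaves the trajectory unchanged.

Let $t=3+6/\tau$. Condition on a run satisfying the two bounds on $G$, and apply (4) in the span of the $v_i$. With probability at least $1-1/n$, the Gram matrix of the kept candidates has norm below $t\kappa_n=o(\log n)$.

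Now apply the splitting from (a) conditionally on the kept set, with $\lambda=t\kappa_n$ and $p=n^{-\tau/3}$. The error, averaged over the kept set, is $o(1)$. The simulator omits each original candidate independently, with probability at least $n^{-2\tau/3}/(2(1+\lambda_n))$. ∎

## Appendix D. Proof of the Exact Threshold

Write $\kappa=\kappa_n>0$ and $\theta=(\kappa\log n)^{1/4}$, so that $\theta\to0$. Treat the initialization as part of $Y$. Subtracting the population drift from each step is an invertible transformation of the trajectory. After this transformation,

$$
Y=\sum_{i=1}^n\phi_i+\varepsilon,\qquad\phi_i=\phi(Z_i), \tag{9}
$$

where $\phi(z)$ has time blocks

$$
-\frac1n\sqrt{\frac{\beta_t\eta_t}2}\,\big(\nabla\tilde\ell(z,W_{t-1})-\mathbb E_{\mathcal D}\nabla\tilde\ell(Z,W_{t-1})\big).
$$

Here $\mathbb E_{\mathcal D}$ integrates over a new example with $Y$ fixed. We have $\mathbb E_{\mathcal D}\phi=0$, $\|\phi\|^2\le\kappa$, and $\Sigma=n\,\mathbb E_{\mathcal D}\phi\phi^\top$. Put $\hat\Sigma=\sum_i\phi_i\phi_i^\top$.

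### D.1 Empirical and Population Incoherence

**Lemma D.1.** We have $\max_i|\langle\varepsilon,\phi_i\rangle|\le\theta$ with probability $1-n^{-\omega(1)}$. With probability $1-O(n^{-2})$,

$$
\hat\Sigma\preceq(1+O(\theta))\Sigma+O(\theta)I .
$$

*Proof.* Given $S$, the blocks of $\phi_i$ are predictable. Hence $\exp(x\langle\varepsilon,\phi_i\rangle-x^2\|\phi_i\|^2/2)$ has mean one for every real $x$. The first assertion therefore fails with probability at most $2ne^{-\theta^2/(2\kappa)}=n^{-\omega(1)}$.

Given $Y$ and the other examples, the vector $e_i=Y-\sum_{j\ne i}\phi_j$ is fixed. The conditional density of $Z_i$ with respect to $\mathcal D$ is proportional to

$$
\exp\big(\langle e_i,\phi(z)\rangle-\|\phi(z)\|^2/2\big).
$$

By Jensen's inequality, the normalizer is at least $e^{-\kappa/2}$. The density at $Z_i$ is thus at most $e^{\theta+\kappa}$ whenever $\langle\varepsilon,\phi_i\rangle\le\theta$. It follows that

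$$
\mathbb E[\phi_i\phi_i^\top\mid Y,Z_{<i}]\preceq\frac{e^{\theta+\kappa}}n\Sigma+\kappa\,\mathbb P(\langle\varepsilon,\phi_i\rangle>\theta\mid Y,Z_{<i})\,I.
$$

By Markov's inequality, the last terms sum to at most $\theta I$ with probability $1-n^{-\omega(1)}$. Apply Lemma A.1 with $R=\kappa$ and $\delta=n^{-2}$. ∎

### D.2 Proof of Theorem 3.5(a)

Fix a small $\rho>0$ and use $\lceil\rho n\rceil$ non-candidates. Let $\bar\phi_0$ be their average feature vector, and let $\bar\phi$ be the average over all examples. Then $v_i=\phi_i-\bar\phi_0$, and $G_{ii}\le\kappa$ by (3).

Since $\sum_i(\phi_i-\bar\phi)(\phi_i-\bar\phi)^\top\preceq\hat\Sigma$,

$$
\|G\|^{1/2}\le\|\hat\Sigma\|^{1/2}+\sqrt n\,\|\bar\phi-\bar\phi_0\|.
$$

The examples are exchangeable given $Y$, so $n\,\mathbb E\|\bar\phi-\bar\phi_0\|^2\le\kappa/\rho\to0$. By Lemma D.1, $\|G\|\le\lambda+\rho$ with probability $1-o(1)$.

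Theorem 3.1 with $\delta=1/n$ now gives an $o(1)$-fresh set with

$$
\frac{|H|}n\ge\frac{(1-\rho)(1-2\rho)}{1+\lambda+\rho}-o_{\mathbb P}(1).
$$

For small $\rho$, the constant on the right exceeds $p$. ∎

### D.3 Proof of Theorem 3.5(b)

Suppose that such a fresh set exists. We construct a statistic whose second moment is too small to accommodate the fluctuations of $pn$ independent examples.

**Step 1: Reductions.** Pass to a subsequence along which the event $A=\{\|\Sigma\|\ge\lambda\}$ has probability tending to $\pi>0$.

Keep only the first $\lceil pn\rceil$ elements of $H$, and use a fixed set of that size if there are fewer. The new set is still $o(1)$-fresh. Indeed, once $S_H$ has been resampled, resampling a subset of it does not change the law.

We may also assume that $\|\Sigma\|\le\lambda$ always, with equality exactly on $A$. To see this, consider the first time at which the leading time blocks of $\Sigma$ have norm at least $\lambda$. By continuity, the features at that time can be scaled by a factor in $(0,1]$ that makes the norm exactly $\lambda$. Let $\alpha_t$ equal one before that time, this factor at that time, and zero afterward. Replace $Y_t$ by

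$$
\alpha_tY_t+\sqrt{1-\alpha_t^2}\,\zeta_t,
$$

where the $\zeta_t$ are independent standard Gaussians.

Each $\alpha_t$ is determined by the past. The new process has the form (9), with time blocks of $\phi$ multiplied by $\alpha_t$, and these blocks are functions of its own past. So Lemma D.1 applies to it. It is a randomized function of $Y$, so $H$ remains $o(1)$-fresh.

Let $u$ be a unit top eigenvector of $\Sigma$ on $A$, and let $u=0$ elsewhere. Put $g(z)=\langle u,\phi(z)\rangle$ and $g_i=g(Z_i)$. Then

$$
\mathbb E_{\mathcal D}g=0,\qquad n\,\mathbb E_{\mathcal D}g^2=\lambda\mathbf 1_A,\qquad|g|\le\sqrt\kappa .
$$

Our statistic is

$$
V=\sum_{i=1}^nw_ig_i,\qquad w_i=\exp\big(-\langle\varepsilon,\phi_i\rangle-\|\phi_i\|^2/2\big).
$$

The $w_i$ are leave-one-out importance weights, in the spirit of [8].

**Step 2: The second moment.** For $I\subseteq[n]$, let $\mathbb P_I$ be the law obtained by deleting the terms $\phi_i$, $i\in I$, from (9). Under $\mathbb P_I$, the sample $S_I$ is independent of $Y$. The likelihood ratios are

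$$
\frac{d\mathbb P_{\{1\}}}{d\mathbb P}=w_1,\qquad\frac{d\mathbb P_{\{1,2\}}}{d\mathbb P}=w_1w_2e^{-\langle\phi_1,\phi_2\rangle}.
$$

Both have second moment at most $e^{4\kappa}$, so both laws give $A$ probability $\pi+o(1)$.

Consequently, $\mathbb E\sum_iw_ig_i^2=\lambda\pi+o(1)$. The weights have bounded moments of every fixed order. They all equal $1+O(\theta)$ outside an event of probability $n^{-\omega(1)}$. Therefore

$$
\mathbb E\sum_ig_i^2=\lambda\pi+o(1),\qquad\mathbb E\sum_iw_i^2g_i^2=\lambda\pi+o(1). \tag{10}
$$

For the cross terms, change measure and expand the exponential:

$$
\mathbb E[w_1w_2g_1g_2]=\mathbb E_{\{1,2\}}\sum_{q\ge1}\frac1{q!}\big\|\mathbb E_{\mathcal D}[g\,\phi^{\otimes q}]\big\|^2 .
$$

The term $q=0$ vanishes because $g$ is centered, and tensors carry their Euclidean norm.

Every scalar function $h$ satisfies $\|\mathbb E_{\mathcal D}[h\phi]\|^2\le(\lambda/n)\mathbb E_{\mathcal D}h^2$. Apply this to each coordinate of $g\,\phi^{\otimes(q-1)}$. The squared norm above is then at most $\kappa^{q-1}\lambda^2\mathbf 1_A/n^2$. Together with (10), this gives

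$$
\mathbb EV^2\le\lambda(1+\lambda)\pi+o(1). \tag{11}
$$

We also need

$$
\|\hat\Sigma u-\lambda u\|\to0\quad\text{in probability}. \tag{12}
$$

By Lemma D.1, there is a constant $C$ such that $Q=\Sigma+C\theta I-\hat\Sigma$ is positive semidefinite with probability $1-O(n^{-2})$. On that event, its norm is bounded. We always have $u^\top Qu\ge-n$, and (10) gives $\mathbb E[u^\top Qu]\to0$. Thus $u^\top Qu\to0$ in probability. For $Q\succeq0$ we have $\|Qu\|^2\le\|Q\|\,u^\top Qu$, and (12) follows.

**Step 3: Linearization after resampling.** Let $\mathbb P^\circ$ be the law after resampling $S_H$, with $\varepsilon$ still defined by (9). It is $o(1)$-close to $\mathbb P$, so statements that hold in probability transfer to it. Under $\mathbb P^\circ$, the sample $S_H$ is i.i.d. given $\mathcal G=\sigma(Y,H,S_{H^c})$. We claim that

$$
V=(1+\lambda)\sum_{j\in H}g_j+V_0+o_{\mathbb P^\circ}(1) \tag{13}
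$$

for some $\mathcal G$-measurable $V_0$.

Let $\Phi=\sum_{j\in H}\phi_j$. Condition on $\mathcal G$ and $Z_i$. Apart from a possible term $\|\phi_i\|^2$, the quantity $\langle\Phi,\phi_i\rangle$ is a sum of independent centered variables. Each is bounded by $\kappa$, and their total variance is at most $\lambda\kappa$. By Bernstein's inequality, this quantity has bounded conditional exponential moments of each fixed order. Moreover, $\max_i|\langle\Phi,\phi_i\rangle|\le\theta$ with probability $1-n^{-\omega(1)}$ given $\mathcal G$.

The vector $\varepsilon+\Phi$ is $\mathcal G$-measurable. Let $h(z)$ be

$$
-\langle\varepsilon+\Phi,\phi(z)\rangle-\|\phi(z)\|^2/2,
$$

clipped to $[-3\theta,3\theta]$. Set $\tilde w_i=\exp(h(Z_i)+\langle\Phi,\phi_i\rangle)$. By the preceding paragraph and Lemma D.1, $\tilde w_i=w_i$ for all $i$ with probability $1-o(1)$. It therefore suffices to show that

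$$
D=\sum_i\tilde w_ig_i-(1+\lambda)\sum_{j\in H}g_j
$$

has conditional variance tending to zero in probability.

Let $D^{(j)}$ be its value when $Z_j$ is replaced by an independent copy $Z_j'$. Use primes for quantities belonging to that copy, and put $\Delta_j=\phi_j-\phi_j'$. The replacement multiplies $\tilde w_i$ by $e^{-\langle\Delta_j,\phi_i\rangle}$ for $i\ne j$.

Outside an event of conditional probability $n^{-\omega(1)}$, all old and new weights are $1+O(\theta)$. Since $|\langle\Delta_j,\phi_i\rangle|\le2\kappa$, Taylor's theorem gives

$$
D-D^{(j)}=\langle\Delta_j,e\rangle+O(\theta)\big(|g_j|+|g_j'|\big)+O\Big(\sum_i|g_i|\langle\Delta_j,\phi_i\rangle^2\Big),
$$

where $e=\sum_i\tilde w_ig_i\phi_i-\lambda u$.

Let $K=1+\|\hat\Sigma\|+\|\sum_{j\in H}\phi_j'\phi_j'^\top\|$. The following bounds hold.

- We have $\sum_ig_i^2+\sum_jg_j'^2\le K$ and $\|\sum_j\Delta_j\Delta_j^\top\|\le2K$.
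- We have $\|e\|\le\|\hat\Sigma u-\lambda u\|+O(\theta K)$.
- The matrix with entries $\langle\Delta_j,\phi_i\rangle^2$ has row and column sums $O(\kappa K)$, and hence operator norm $O(\kappa K)$.

Combining them,

$$
\sum_{j\in H}(D-D^{(j)})^2=O\big(K\|\hat\Sigma u-\lambda u\|^2+\theta^2K^3\big). \tag{14}
$$

Restrict to the $\mathcal G$-measurable event $\|\sum_{i\notin H}\phi_i\phi_i^\top\|\le\lambda+1$, which has probability $1-o(1)$. On this event, Lemma A.1 shows that $K=O(1)$ except with conditional probability $O(n^{-10})$.

The left side of (14) has conditional $L^2$ norm $O(n^3)$, by the exponential moment bound. By Cauchy–Schwarz, the exceptional events contribute $O(n^{-2})$ to its conditional mean. Off those events, the right side of (14) is bounded, and it tends to zero in probability by (12). Its conditional mean therefore tends to zero in probability. The Efron–Stein inequality gives $\operatorname{Var}(D\mid\mathcal G)\to0$ in probability, which proves (13).

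**Step 4: Conclusion.** On $A$, the sum $\sum_{j\in H}g_j$ has conditional variance $(p+o(1))\lambda$. Its terms are conditionally independent, centered, and bounded by $\sqrt\kappa$. By the Berry–Esseen theorem, its conditional law converges uniformly to $\mathcal N(0,p\lambda)$.

Let $N$ be standard Gaussian and fix $M>0$. Shifting a centered Gaussian makes its absolute value stochastically larger. Hence (13) implies

$$
\liminf_n\mathbb E^\circ\min(V^2,M)\ge\pi\,\mathbb E\min\big((1+\lambda)^2p\lambda N^2,M\big).
$$

The integrand on the left is bounded, so the same inequality holds under $\mathbb P$. Compare with (11) and let $M\to\infty$ to obtain

$$
(1+\lambda)^2p\lambda\pi\le\lambda(1+\lambda)\pi .
$$

Thus $p\le1/(1+\lambda)$, a contradiction. ∎
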